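# The Memory of Risk-Averse Experts in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximizes the expected utility of its return generally acts on the reward it has collected so far. We ask how much this dependence is worth to a *risk-averse* agent, i.e., one with a concave utility. First, for every concave utility, we determine within a factor of two the worst-case ratio between the optimal performance and the best Markovian performance. The ratio is finite exactly when the utility passes an explicit integral test. It is infinite for $\sqrt x$ and $\ln(1+x)$, and at most $4$ for $x/\ln(e+x)$. Then, we show that a single bit of memory makes the ratio bounded. For every concave utility and every finite-horizon Markov decision process with nonnegative rewards, a one-bit policy earns at least $1/14$ of the optimum, and $O(\epsilon^{-2}\log(1/\epsilon))$ memory states earn a fraction $1-\epsilon$. Neither bound depends on the horizon or on the utility. For risk-seeking agents, no fixed amount of memory gives any such guarantee.

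## 1. Introduction

Imitation learning and inverse reinforcement learning usually describe the observed agent, the *expert*, by a Markovian policy. Lazzati & Metelli (2025a) argue that this misrepresents agents that care about risk. They model the expert as maximizing $\mathbb E[U(G)]$, where $G$ is the return in a Markov Decision Process (MDP) and $U$ is a utility function. The best action then depends on the *wealth*, i.e., the reward collected so far. In their study, 10 of 15 participants behaved in a non-Markovian way. Among four candidate utilities, the square root fitted the participants best on average.

Knowing that an expert consults its wealth does not tell us how much it gains by doing so. Lazzati and Metelli suggest that the gain may grow as $U$ moves away from linearity, and they give one instance with a gain of $0.5$. Distance from linearity cannot be the full explanation, since exponential utilities can be arbitrarily curved and yet always admit Markovian optimal policies (Howard & Matheson, 1972). This leads to our question:

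> *Which risk-averse experts need memory, and how much of it do they need?*

**Contributions.**

- We determine the worst-case loss of Markovian policies, within a factor of two, for *each* concave utility. The loss is unbounded for power and logarithmic utilities (Section 3).
- We introduce `ANCHOR`, a construction of policies with bounded memory. It shows that one bit secures a universal fraction of the optimum, and that the memory needed for a fraction $1-\epsilon$ is bounded in terms of $\epsilon$ alone (Section 4).
- We deduce that a mixture of such policies can imitate any expert for all concave utilities at once. We also show that the bounds on memory fail for a convex utility (Section 4.3).

All proofs are in Appendices A and B.

## 2. Preliminaries

**MDPs.** A finite episodic MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,H,s_0,p,r)$, with horizon $H$, initial state $s_0$, transition probabilities $p_h(\cdot|s,a)$, and deterministic rewards $r_h(s,a)\in[0,1]$. The wealth at stage $h$ is $y_h=\sum_{h'<h}r_{h'}(s_{h'},a_{h'})$, and the return is $G=y_{H+1}$.

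**Utilities.** Let $\mathfrak U_c$ be the set of continuous, concave, nondecreasing functions $U:[0,\infty)\to[0,\infty)$ with $U(0)=0$ and $U\not\equiv0$. A concave utility on $[0,H]$ is included by extending it as a constant. We write $U'$ for the right derivative. We use the following standard facts:

- $U$ is subadditive, positive on $(0,\infty)$, and absolutely continuous on bounded intervals;
- $U(x)/x$ is nonincreasing, and $\lim_{t\to\infty}U(t)/t\le U'(x)\le U(x)/x$.

The performance of a policy $\pi$ is $J^\pi(U)=\mathbb E^\pi[U(G)]$. Its maximum over all history-dependent policies is $J^*(U)$.

**Policies with memory.** A policy with $m$ memory states keeps a variable $i\in\{1,\dots,m\}$ with a fixed initial value. It chooses its action as a function of $(h,s_h,i)$, and updates $i$ as a function of $(h,s_h,i,a_h,s_{h+1})$. Thus $m=1$ gives the Markovian policies and $m=2$ gives the *one-bit* policies. We write $J_m^*(U)$ for the best performance with $m$ states.

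Randomization does not increase $J^*_m$. Each stage occurs once, so all random choices can be drawn in advance, which expresses a randomized policy as a mixture of deterministic ones with the same memory.

**The price of limited memory.** We study

$$P_m(U):=\sup_{\mathcal M}\frac{J^*(U)}{J_m^*(U)},$$

where the supremum is over all MDPs, of any horizon, with $J^*(U)>0$. Lazzati & Metelli (2025a, Appendix F.3) measure the fit between a utility and a policy by the relative (non)compatibility $1-J^\pi(U)/J^*(U)$. The quantity $1-1/P_m(U)$ is its worst-case value for the best policy with $m$ states.

## 3. The Price of Markovianity

The value of $P_1(U)$ is governed by how quickly *average* utility falls below earlier values of *marginal* utility.

**Definition 3.1.** For $U\in\mathfrak U_c$, $\rho>1$ and $x>0$, let

$$\tau_\rho(x):=\inf\Big\{t>0:\ \frac{U(t)}{t}\le\frac{U'(x)}{\rho}\Big\},\qquad I(\rho):=\int_0^\infty\frac{dx}{\tau_\rho(x)},$$

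and let $\Gamma(U):=\inf\{\rho>1: I(\rho)\le\ln2\}$. We use $\inf\emptyset=\infty$ and $1/\infty=0$.

In words, $\tau_\rho(x)$ is the wealth at which the utility per unit of wealth has dropped to $1/\rho$ of the marginal utility at $x$. The integral is large when this drop comes soon after $x$ over many orders of magnitude of $x$.

Our upper bound is attained by the *forgetful policy*. This Markovian policy is built backward from stage $H$. In each state, it maximizes the expected utility of the remaining return, given its own later choices, as if its wealth were zero.

**Theorem 3.2.** *For every $U\in\mathfrak U_c$ and every $\rho>1$,*

$$\rho\,\big(1-e^{-I(\rho)}\big)\ \le\ P_1(U)\ \le\ \rho\,e^{I(\rho)}.$$

*The forgetful policy achieves the upper bound in every MDP, and the lower bound needs only two actions. Consequently,*

$$\tfrac12\,\Gamma(U)\le P_1(U)\le2\,\Gamma(U),$$

*and $P_1(U)<\infty$ if and only if $I(\rho)<\infty$ for some $\rho>1$.*

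The lower bound rests on an environment in which searching for a prize carries a small risk of ending the episode. An agent that remembers having found the prize stops searching. A Markovian agent cannot do so, and is very unlikely both to find a prize and to survive. Chaining such environments along the wealth axis produces the integral $I(\rho)$.

**Corollary 3.3.** *Let $\alpha\in(0,1)$ be fixed. Then:*

| Utility $U(x)$ | $P_1(U)$ |
|---|---|
| $x^\alpha$ | $\infty$ |
| $\ln(1+x)$ | $\infty$ |
| $\min\{x,x^\alpha,R^\alpha\}$, as $R\to\infty$ | $\Theta\big((\ln R)^{1-\alpha}\big)$ |
| any bounded Lipschitz $U\in\mathfrak U_c$ | finite |
| $x/\ln(e+x)$ | at most $4$ |

The last utility is not within a constant factor of any linear or exponential utility. Hence a finite price does not require closeness to the classical memoryless cases.

For the square root, in contrast, the relative (non)compatibility of *every* Markovian policy can be arbitrarily close to $100\%$. The next result gives a rate in the horizon. Ratios are invariant to rescaling $U$, so it also applies under the normalization $U(H)=H$ of Lazzati & Metelli (2025a).

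**Proposition 3.4.** *Let $U(x)=x^\alpha$ with $\alpha\in(0,1)$. There is $c_\alpha>0$ such that, for every sufficiently large $H$, some MDP with horizon $H$ satisfies*

$$\frac{J^*(U)}{J_1^*(U)}\ge c_\alpha\Big(\frac{\ln H}{\ln\ln H}\Big)^{1-\alpha}.$$

## 4. Risk Aversion with Bounded Memory

Section 3 shows that Markovian policies fail when many scales of wealth matter. One might expect the required memory to grow with the number of scales. This section shows that it does not.

### 4.1 Challenges and Solution

**Small rewards accumulate.** Rounding each reward to a grid creates an error that grows with $H$. We instead track wealth with a randomized counter, in the spirit of Morris (1978). Fix $\lambda>1$ and $u_0>0$, and set

$$u_\ell=u_0\lambda^\ell,\qquad L=\max\{\ell:u_\ell\le U(H)+u_0\},\qquad x_\ell=\min\{x:U(x)=u_\ell-u_0\}.$$

The *counter* is a continuous-time Markov chain on the levels $\{0,\dots,L\}$. It moves from $\ell$ to $\ell+1$ at rate $1/(x_{\ell+1}-x_\ell)$, and level $L$ is absorbing. When the agent receives reward $r$, it runs the counter for time $r$. We call $u_\ell$ the *value* of level $\ell$.

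**There are too many levels.** We assign to each stage and state an *anchor* level, and keep the counter in a short window around it. A counter below the window is lifted, and a counter above it is reset.

Both operations distort the agent's view. A lift credits wealth that was never earned, and a reset may make the agent earn the same utility twice. We choose the anchor so that a lift is followed reasonably often by a much higher level, while a reset rarely is. This makes both distortions small.

### 4.2 `ANCHOR`

The construction takes $\lambda$, $u_0$, and an integer $n\ge1$. Let $\delta=\lambda^{-n/2}$.

> **Algorithm 1: `ANCHOR`**
>
> Set $Z_{H+1}(s,\ell)=u_\ell$. For $h=H,\dots,1$ and each state $s$:
>
> 1. For every level $\ell$, let $Q_h(s,\ell,a)=\mathbb E[Z_{h+1}(s',\ell')]$. Here $s'\sim p_h(\cdot|s,a)$ and, independently, $\ell'$ is obtained by running the counter from $\ell$ for time $r_h(s,a)$. Let $a_h(s,\ell)$ maximize $Q_h(s,\ell,\cdot)$.
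> 2. Let $\theta_h(s,\ell)$ be the probability of ever reaching a level $\ge\ell+n$, by counter moves or lifts. The run starts at $(h,s,\ell)$, plays $a_h(s,\ell)$ with no adjustment at stage $h$, and then follows the rules already defined for later stages.
> 3. Define the anchor $k=k_h(s)=\min\{\ell:\theta_h(s,\ell)\le\delta\}$.
> 4. Define the adjusted level $\bar\ell$. If $\ell<k-1$, *lift* it to $\bar\ell=k-1$. If $\ell>k+2n-2$, *reset* it to $\bar\ell=k$. Otherwise, let $\bar\ell=\ell$.
> 5. Set $Z_h(s,\ell)=u_\ell\,\mathbf 1\{\ell\text{ is reset}\}+\max_aQ_h(s,\bar\ell,a)$.
>
> **Policy.** Start at level $0$. At each stage, adjust the level, play $a_h(s_h,\bar\ell)$, and run the counter from $\bar\ell$ on the reward received.

The anchor exists because $\theta_h(s,L)=0$. It depends only on $(h,s)$, so the policy only has to store $\bar\ell-k_h(s)\in\{-1,\dots,2n-2\}$. This takes $2n$ memory states.

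**Theorem 4.1.** *For every MDP and every $U\in\mathfrak U_c$:*

1. $J_2^*(U)\ge J^*(U)/14$;
2. *for every $\epsilon\in(0,1)$, we have $J_m^*(U)\ge(1-\epsilon)J^*(U)$ with $m=2\lceil104\,\epsilon^{-2}\ln(5/\epsilon)\rceil$.*

Thus the square-root utility has $P_1=\infty$ and $P_2\le14$. For $n=1$, the bit has a simple reading: it records whether the agent regards a reference point, set by its current situation, as already reached.

### 4.3 Imitation and Risk Seeking

Demonstrations identify a utility only partially, and optimizing the wrong compatible utility can give a poor imitation (Lazzati & Metelli, 2025a, Section 4). For risk-averse experts, Theorem 4.1 gives imitators with small memory without having to choose a utility.

**Corollary 4.2.** *For every MDP and every policy $\pi^E$, there is a distribution $\mu$ over deterministic one-bit policies such that*

$$\mathbb E_{\pi\sim\mu}\big[J^\pi(U)\big]\ge\tfrac1{14}J^{\pi^E}(U)\qquad\text{for all }U\in\mathfrak U_c .$$

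*It depends only on the MDP and on the return distribution of $\pi^E$. With $m$ as in Theorem 4.1(2), policies with $m$ states give the factor $1-\epsilon$.*

The policy is drawn once, before the episode. By Corollary 3.3, mixtures of Markovian policies cannot guarantee any positive constant.

Finally, risk aversion cannot be dropped from Theorem 4.1.

**Proposition 4.3.** *For the convex utility $U(x)=\max\{x-1,0\}$, we have $P_m(U)=\infty$ for every $m$, already over MDPs with horizon $4$.*

## 5. Related Work

**Utilities of the return.** Exponential utilities admit Markovian optimal policies (Howard & Matheson, 1972), and general utilities are optimized by adding the wealth to the state (Bäuerle & Rieder, 2014). Marthe et al. (2023) and Lepel & Barakat (2026) discuss the special role of linear and exponential utilities in exact dynamic programming and exact Markovian optimality. Theorem 3.2 addresses the approximate question for each concave utility.

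Discretizing the wealth gives additive guarantees for Lipschitz utilities, with a number of levels that grows with $H$ (Wu & Xu, 2023; Lazzati & Metelli, 2025a). In particular, Lazzati & Metelli (2025b) use $O(H^2/\epsilon)$ levels to match a return distribution to Wasserstein error $\epsilon$. Theorem 4.1 is restricted to concave utilities, but it is multiplicative, independent of $H$, and needs no Lipschitz assumption.

**Other objectives.** Mutti et al. (2022) separate Markovian from non-Markovian policies for state entropy. Prajapat et al. (2024) give a guarantee for submodular rewards that vanishes as the curvature tends to one. Poiani et al. (2026) prove a ratio of at least $1.24-O(1/k)$ for the max@$k$ objective.

**Strategy complexity.** The closest work in method is that of Kiefer et al. (2019). For Büchi objectives in countable MDPs, they show that Markov strategies fail and that one additional bit suffices. Our lower bound borrows their idea of nested trees, and their comparison between the probability of success and the probability of death. We use a different recursion, which makes the ratio of these probabilities arbitrarily small, and we tune the risks to the utility. Their bit records progress through successive regions of the state space, while ours compares a counter with an anchor computed by backward induction.

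Integral tests similar to ours decide when a Lorentz space is an Orlicz space (Lorentz, 1961), although our proofs do not use this. The minimax argument for Corollary 4.2 follows Syed & Schapire (2007).

## 6. Conclusion

We characterized the risk-averse experts that Markovian policies approximate within a constant factor, and showed that one bit suffices for all risk-averse experts. Three quantitative questions remain open. We do not know the best constant for one bit, or the best dependence of the memory on $\epsilon$. We also do not know the exact growth of the Markovian loss with the horizon, for which Proposition 3.4 gives only a slowly growing lower bound.

## A. Proofs for Section 3

Fix $\rho>1$ and write $\tau=\tau_\rho$. This function is nondecreasing, and $\tau(x)\ge x$ because $U(t)/t>U'(x)/\rho$ for $t\le x$. By continuity,

$$\frac{U(\tau(x))}{\tau(x)}=\frac{U'(x)}{\rho}\qquad\text{whenever }\tau(x)<\infty.\tag{1}$$

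### A.1 The Upper Bound in Theorem 3.2

Assume $I(\rho)<\infty$. For all $g,x>0$,

$$U'(g)+\frac{U(g)}{\tau(x)}\ge\frac{U'(x)}{\rho}.\tag{2}$$

Indeed, if $\tau=\tau(x)$ is finite, then $U(g)+\tau U'(g)\ge U(g+\tau)\ge U(\tau)$, and (1) applies. If $\tau(x)=\infty$, then $U'(g)\ge\lim_{t\to\infty}U(t)/t\ge U'(x)/\rho$.

Let $w(y)=\exp(-\int_0^y dx/\tau(x))$ and $b=e^{-I(\rho)}/\rho$. Fix $y,g,r\ge0$. The function $t\mapsto w(y+t)\,U(g+r-t)$ is absolutely continuous on $[0,r]$. By (2), its derivative is almost everywhere at most $-b\,U'(y+t)$. Integrating gives

$$w(y)\,U(r+g)\ \ge\ w(y+r)\,U(g)+b\,\big(U(y+r)-U(y)\big).\tag{3}$$

Let $V_h(s)$ be the expected utility of the return that the forgetful policy collects from $(h,s)$ onward, with $V_{H+1}=0$. By definition, $V_h(s)\ge\mathbb E[U(r_h(s,a)+G')]$ for every action $a$, where $G'$ is the return that this policy collects afterward.

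Now run an optimal history-dependent policy, and apply (3) with $y=y_h$, $r=r_h(s_h,a_h)$ and $g=G'$. Conditionally on the history up to $a_h$,

$$w(y_h)V_h(s_h)\ge\mathbb E\big[w(y_{h+1})V_{h+1}(s_{h+1})\big]+b\,\big(U(y_{h+1})-U(y_h)\big).$$

Taking expectations and summing over $h$ gives $V_1(s_0)\ge b\,J^*(U)$. ∎

### A.2 A Gadget that Requires Memory

Fix an integer $n\ge2$, numbers $c\in(0,1/2)$ and $\varepsilon\in(0,1)$, and a *prize* $t\in(0,1]$. To *crash* means to enter an absorbing state with zero reward. The agent keeps the reward already collected.

We define blocks $T_0,\dots,T_n$. Each begins with a state offering two actions, *skip* and *enter*. Skipping leaves the block. Entering also leaves the block, with probability $1-1/n$. With the remaining probability $1/n$:

- in $T_0$, the agent moves to a state that pays $t$, then crashes with probability $\varepsilon$ and otherwise leaves;
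- in $T_{j+1}$, the agent crashes with probability $c$, and otherwise passes through $n^2$ separate copies of $T_j$ in series and then leaves.

The *gadget* consists of $n^2$ copies of $T_n$ in series. All other rewards are zero.

The gadget is acyclic, and its paths have fewer than $3n^{2n+2}$ steps. We insert waiting states so that all paths to a given state have the length of the longest one. Each state then occurs at one stage only, so a deterministic Markovian policy is a fixed choice of skip or enter for each block. Let

$$\chi=(1-e^{-n/2})(1-2c)^n,\qquad C=1+\frac{2e}{cn^2}.$$

**Lemma A.1.**

1. *Some policy never collects more than one prize, collects one with probability at least $\chi$, and leaves the gadget with probability at least $\chi(1-\varepsilon)$.*
2. *If a deterministic Markovian policy crashes with probability $d$ and collects a random number $N$ of prizes, then $\mathbb E[U(tN)]\le C\,d\,U(t/\varepsilon)$ for every $U\in\mathfrak U_c$.*

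*Proof of 1.* The policy enters every block until it gets a prize, and skips afterward. Suppose it arrives at $T_j$ without a prize. Let $q_j$ be the probability that it gets a prize there, and $f_j$ the probability that it gets a prize or crashes there. Put $F_j=1-(1-f_j)^{n^2}$. A series of $n^2$ copies of $T_j$ yields a prize with probability $F_jq_j/f_j$. Hence $f_0=q_0=1/n$ and

$$f_{j+1}=\frac{c+(1-c)F_j}{n},\qquad q_{j+1}=\frac{(1-c)F_j}{n}\cdot\frac{q_j}{f_j}.$$

By induction, $f_j\ge1/(2n)$ and $F_j\ge1-e^{-n/2}\ge1/2$. Therefore

$$\frac{q_{j+1}}{f_{j+1}}=\Big(1-\frac{c}{c+(1-c)F_j}\Big)\frac{q_j}{f_j}\ge(1-2c)\frac{q_j}{f_j}.$$

The gadget thus yields a prize with probability $F_nq_n/f_n\ge\chi$. After the prize, the only remaining risk is $\varepsilon$.

*Proof of 2.* For a block, or a series of blocks, let $d$ be the probability of crashing in it. Let $v$ be the probability of collecting at least one prize in it and then leaving it. Both are conditional on arriving at its start. We claim that, for every deterministic Markovian policy, each copy of $T_j$ satisfies $d\ge\kappa_jv$, where

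$$\kappa_0=0,\qquad\sqrt{\kappa_{j+1}}=\sqrt{(1-1/n)\kappa_j}+\sqrt{c/2}.$$

The case $j=0$ is trivial. Assume the claim for $j$, and consider a series of copies of $T_j$ with probabilities $(d_i,v_i)$. Put

$$z_i=\frac{v_i}{1-d_i},\qquad z=\sum_iz_i,\qquad A=\prod_i(1-d_i),\qquad B=1-\prod_i(1-z_i).$$

The agent leaves the series with probability $A$, and leaves it with a prize with probability $AB$. The induction hypothesis gives

$$\frac1A\ge1+\sum_i\frac{d_i}{1-d_i}\ge1+\kappa_jz.\tag{4}$$

Since $v_i+d_i\le1/n$, we have $z_i\le1/n$. Using $-\ln(1-z_i)\le z_i/(1-1/n)$ and $1-e^{-u}\le u/(1+u/2)$ for $u\ge0$, we get

$$B\le\frac{z}{1-1/n+z/2}.$$

Consider now the block $T_{j+1}$ containing this series. If $v=0$, there is nothing to prove. Otherwise the policy enters the block, so $d=(1-(1-c)A)/n$ and $v=(1-c)AB/n$. Then

$$\begin{aligned}\frac dv&=\frac1B\Big(\frac1{(1-c)A}-1\Big)\ge\frac{(c+\kappa_jz)(1-1/n+z/2)}{z}\\&=\Big(1-\frac1n\Big)\kappa_j+\frac c2+\Big(1-\frac1n\Big)\frac cz+\frac{\kappa_jz}2\ \ge\ \kappa_{j+1}.\end{aligned}$$

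The last step applies the arithmetic–geometric mean inequality to the last two terms. This proves the claim. Since $(1-1/n)^{n-1}\ge1/e$, the recursion gives $\kappa_n\ge cn^2/(2e)$.

For the whole gadget, $d=1-A$ and $v=AB$. By (4) and $B\le z$, we have $d\ge\kappa_nv$. Hence

$$q:=\mathbb P(N\ge1)\le v+d\le Cd.$$

Moreover, each prize is followed at once by a crash with probability $\varepsilon$, and the agent crashes at most once. So $\varepsilon\,\mathbb E[N]\le d\le Cd$.

If $q=0$, the statement is trivial. Otherwise, Jensen's inequality gives $\mathbb E[U(tN)]\le q\,U(t\,\mathbb E[N]/q)$. The map $(q,a)\mapsto qU(a/q)$ is nondecreasing in both arguments, so this is at most $Cd\,U(t/\varepsilon)$. ∎

**Lemma A.2.** *Let $0\le x_0<\dots<x_K$ with $t_k:=x_k-x_{k-1}\le1$. Let $0<\tau_1\le\dots\le\tau_K<\infty$ with $\varepsilon_k:=t_k/\tau_k<1$. Some MDP with two actions and horizon at most $3Kn^{2n+2}$ satisfies*

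$$\frac{J^*(U)}{J_1^*(U)}\ge\frac{\chi^K}{C}\sum_{k=1}^K\frac{U(x_k)-U(x_{k-1})}{U(\tau_k)}\prod_{j<k}(1-\varepsilon_j).$$

*Proof.* Chain $K$ gadgets, the $k$-th with prize $t_k$ and risk $\varepsilon_k$. After leaving gadget $k<K$, the agent proceeds to the next one with probability $U(\tau_k)/U(\tau_{k+1})$. Otherwise it receives no further reward.

Take a deterministic Markovian policy whose crash probability in gadget $k$ is $d_k$. It reaches that gadget with probability $\frac{U(\tau_1)}{U(\tau_k)}\prod_{j<k}(1-d_j)$. By subadditivity of $U$ and Lemma A.1(2), its performance is at most

$$C\,U(\tau_1)\sum_kd_k\prod_{j<k}(1-d_j)\le C\,U(\tau_1).$$

Now use the policy of Lemma A.1(1) in each gadget. It collects prize $k$ with probability at least $\frac{U(\tau_1)}{U(\tau_k)}\chi^k\prod_{j<k}(1-\varepsilon_j)$. Its wealth before that prize is at most $x_{k-1}$. By concavity, the prize adds at least $U(x_k)-U(x_{k-1})$ to its utility. Summing over $k$ and dividing proves the lemma. ∎

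### A.3 The Lower Bound in Theorem 3.2

If $\tau\equiv\infty$, there is nothing to prove. Otherwise take $0<a<b$ with $\tau(b)<\infty$. Divide $[a,b]$ into $K$ equal intervals of length less than $\min\{a,1\}$, with endpoints $x_0,\dots,x_K$, and set $\tau_k=\tau(x_k)$. The hypotheses of Lemma A.2 hold because $\tau_k\ge a$. By concavity and (1),

$$U(x_k)-U(x_{k-1})\ge t_kU'(x_k)=\rho\,\varepsilon_kU(\tau_k).$$

Take $c=n^{-3/2}$ and let $n\to\infty$ with $K$ fixed. Then $\chi\to1$ and $C\to1$, so Lemma A.2 gives

$$P_1(U)\ge\rho\Big(1-\prod_k(1-\varepsilon_k)\Big)\ge\rho\Big(1-e^{-\sum_k\varepsilon_k}\Big).$$

As $K\to\infty$, the sum $\sum_k\varepsilon_k$ converges to $\int_a^bdx/\tau(x)$, being a Riemann sum of a bounded monotone function. Letting $[a,b]$ exhaust the interior of $\{x:\tau(x)<\infty\}$ proves the lower bound.

Finally, $I$ is nonincreasing in $\rho$. For $\rho>\Gamma(U)$, the upper bound gives $P_1(U)\le2\rho$. For $1<\rho<\Gamma(U)$, the lower bound gives $P_1(U)\ge\rho/2$. Together with $P_1(U)\ge1$, this proves the bounds in terms of $\Gamma$. If $I(\rho)=\infty$ for every $\rho$, the lower bound gives $P_1(U)=\infty$. Otherwise the upper bound is finite. ∎

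### A.4 Proof of Corollary 3.3

For $U(x)=x^\alpha$, we have $\tau_\rho(x)=(\rho/\alpha)^{1/(1-\alpha)}x$. For $U(x)=\ln(1+x)$, we have $\tau_\rho(x)\le2\rho\,x\ln x$ for all large $x$. In both cases $I(\rho)=\infty$ for every $\rho$.

For $U(x)=\min\{x,x^\alpha,R^\alpha\}$, let $q=1/(1-\alpha)$. Then

$$\frac1{\tau_\rho(x)}=\max\Big\{\Big(\frac{U'(x)}\rho\Big)^q,\ \frac{U'(x)}{\rho R^\alpha}\Big\}.$$

With $A=\int_0^\infty(U')^q=1+\alpha^q\ln R$, this gives $A\rho^{-q}\le I(\rho)\le A\rho^{-q}+1/\rho$. Hence $\Gamma(U)=\Theta(A^{1-\alpha})$.

If $U$ is bounded and Lipschitz, choose $t_0>0$ with $U(t_0)/t_0>U'(0)/2$. Then $\tau_2\ge t_0$, and (1) gives $1/\tau_2(x)\le U'(x)/(2U(t_0))$. This is integrable.

The function $U(x)=x/\ln(e+x)$ is increasing. It is concave because $U''$ has the sign of $2x-(2e+x)\ln(e+x)<0$. Since $U'(x)\le1/\ln(e+x)$, we have $\tau_2(x)\ge(e+x)^2-e$. Thus

$$I(2)\le\frac1{2\sqrt e}\ln\frac{\sqrt e+1}{\sqrt e-1}<\ln2,$$

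and $P_1(U)\le4$. ∎

### A.5 Proof of Proposition 3.4

Apply Lemma A.2 with $n=K\ge2$, $c=1/K^2$, $x_k=2^{k-K}$ and $\tau_k=Kt_k$. Then $C=1+2e$, $\varepsilon_k=1/K$, and $\chi^K\to e^{-2}$ as $K\to\infty$. Each of the $K$ terms of the sum is at least $(2^\alpha-1)K^{-\alpha}/e$, so the ratio is $\Omega(K^{1-\alpha})$.

The horizon is at most $3K^{2K+3}$. Take the largest $K$ for which this is at most $H$, and pad with stages of zero reward. This $K$ is $\Theta(\ln H/\ln\ln H)$. ∎

## B. Proofs for Section 4

### B.1 The Counter

Let $\overline U$ be the piecewise linear function through the points $(x_\ell,u_\ell)$, constant after $x_L$. Let $\sigma_\ell$ be its slope just after $x_\ell$, so $\sigma_L=0$. It interpolates the concave function $U+u_0$. Hence the slopes are nonincreasing, $\overline U\le U+u_0$, and

$$\overline U(x)=u_0+\sum_{j=1}^Lc_j\min\{x,x_j\},\qquad c_j:=\sigma_{j-1}-\sigma_j\ge0.\tag{5}$$

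For $x\in(0,H]$, the largest $\ell$ with $u_\ell\le U(x)+u_0$ satisfies $\ell\le L$ and $x_\ell\le x$. Therefore

$$\overline U(x)\ge\max\{u_0\lambda^j:\ j\in\mathbb Z,\ u_0\lambda^j\le U(x)\}\ge U(x)/\lambda.\tag{6}$$

We use the collected reward $t\in[0,G]$ as a clock. The *drift* of a function of time and of the counter is its time derivative plus the counter's generator applied to it. For example, the counter's value has drift $\sigma_\ell$ at level $\ell$.

Given the past and the action, each stage runs the counter for a deterministic time, so Dynkin's formula applies stage by stage. The expected total change of a function is the expected integral of its drift, plus its expected jumps at adjustments. All functions below are Lipschitz in time, and drift inequalities hold for almost every $t$. Put

$$\beta=\frac e{e-1},\qquad\gamma=\sqrt{\lambda^2-1},\qquad\eta=\frac{\lambda-1}{\lambda+1}.$$

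**Lemma B.1.** *Let $\varphi(\ell,x)$ be the expected value of a counter run from level $\ell$ for time $x$, without adjustments.*

1. *$\varphi(\ell,x)$ is nondecreasing in $\ell$, and $\varphi(\ell,x)-u_\ell$ is nonincreasing in $\ell$.*
2. *$\varphi(0,x)\ge\overline U(x)/\min\{\beta,1+\gamma\}$.*

*Proof.* Let $N_t$ be the level at time $t$. Two counters started at different levels can be coupled to move together once they meet, so they stay ordered. Part 1 follows from this and from $\varphi(\ell,x)-u_\ell=\int_0^x\mathbb E[\sigma_{N_t}]\,dt$.

For part 2, start at level $0$. Fix $j\ge1$ and let $f(t)=\mathbb E[\min\{x_{N_t},x_j\}]$. By Markov's inequality, $f'(t)=\mathbb P(N_t<j)\ge1-f(t)/x_j$. Hence

$$f(t)\ge x_j(1-e^{-t/x_j})\ge\min\{t,x_j\}/\beta.$$

Summing with the weights in (5) gives $\varphi(0,x)\ge\overline U(x)/\beta$.

Next, let $z=u_{N_t}$, $\sigma=\sigma_{N_t}$, and

$$F=\sqrt{(z-\overline U(t))^2+\eta z^2}.$$

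The value $z$ jumps by $\Delta=(\lambda-1)z$ at rate $\sigma/\Delta$. Such a jump increases $\eta z^2$ by exactly $\Delta^2$. So the drift of $F^2$ is

$$2\,(z-\overline U(t))\,(\sigma-\overline U'(t))+2\sigma\Delta.$$

The first term is nonpositive, because $\overline U$ is nondecreasing and concave. By concavity of the square root, the drift of $F$ is at most

$$\sigma\Delta/F\le\sigma(\lambda-1)/\sqrt\eta=\gamma\sigma.$$

Thus $F-\gamma z$ has nonpositive drift, and it starts at $(\sqrt\eta-\gamma)u_0\le0$. At time $x$, we get $\overline U(x)-\mathbb E[z]\le\mathbb E[F]\le\gamma\,\mathbb E[z]$. ∎

### B.2 Analysis of `ANCHOR`

Consider a run of the `ANCHOR` policy. Imagine that it receives a *payment* $u_\ell$ whenever it is reset from level $\ell$, and a last payment equal to the value of its final level. By construction, $Z:=Z_1(s_0,0)$ is the expected sum of the payments.

Let $R$ be the largest value of a level visited in the run. Let $W$ be the largest value of a level produced by a lift, with $W=0$ if there is no lift. The next three lemmas compare the optimum with $Z$, then $Z$ with $\mathbb E[R]$, and finally $\mathbb E[R]$ with the policy's true performance.

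**Lemma B.2.** *For every policy $\pi$ of the MDP, $Z\ge\mathbb E^\pi[\varphi(0,G)]$.*

*Proof.* Let $B_h(s,\ell)$ be the maximum of $\mathbb E^\pi[\varphi(\ell,G_h)]$ over policies started at $(h,s)$, where $G_h$ is the return from stage $h$ onward. We show $B_h\le Z_h$ by backward induction. Equality holds at stage $H+1$.

The Markov property of the counter gives $\varphi(\ell,r+g)=\mathbb E[\varphi(\ell',g)]$, where $\ell'$ is the level after time $r$. Hence, for every level $\ell$,

$$B_h(s,\ell)\le\max_a\mathbb E[B_{h+1}(s',\ell')]\le\max_aQ_h(s,\ell,a).$$

By Lemma B.1(1), $B_h(s,\ell)\le B_h(s,\bar\ell)$ if $\bar\ell\ge\ell$, and $B_h(s,\ell)\le u_\ell+B_h(s,\bar\ell)$ if $\bar\ell<\ell$. Applying the display at $\bar\ell$ gives $B_h(s,\ell)\le Z_h(s,\ell)$. ∎

**Lemma B.3.** *We have $\mathbb E[R]\ge(1-\delta)(1-\delta^2)\,Z$ and $\mathbb E[W]\le\delta\,\mathbb E[R]$.*

*Proof.* Consider a reset from level $\ell$ to the anchor $k$. Call its payment *good* if the level never reaches $k+n$ afterward. Given the past, this has probability $1-\theta_h(s,k)\ge1-\delta$. Call the last payment good as well. The good payments then have expected sum at least $(1-\delta)Z$.

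After a good reset, all levels are at most $k+n-1\le\ell-n$. So each good payment is at most $\lambda^{-n}=\delta^2$ times the previous good payment. The first is at most $R$, so their sum is at most $R/(1-\delta^2)$. This proves the first inequality.

For the second, fix $w\ge0$ and consider the first lift to a value larger than $w$, if there is one. It sets the level to $k-1$, and $\theta_h(s,k-1)>\delta$ by minimality of the anchor. With conditional probability at least $\delta$, the run therefore reaches a value larger than $\lambda^nw$. Hence

$$\delta\,\mathbb P(W>w)\le\mathbb P(R>\lambda^nw).$$

Integrating over $w$ gives $\delta\,\mathbb E[W]\le\delta^2\,\mathbb E[R]$. ∎

**Lemma B.4.** *Under the `ANCHOR` policy,*

$$\mathbb E[R]-\mathbb E[W]\le\beta\,\mathbb E[\overline U(G)]\qquad\text{and}\qquad(1-\gamma)\,\mathbb E[R]-\mathbb E[W]\le\mathbb E[\overline U(G)].$$

*Proof.* Let $M$ be the highest level visited so far, and let $z=u_M$. Call a time *active* if the current level equals $M$ and $M<L$. At active times, $M$ increases by one at the counter's rate. Otherwise it changes only through lifts, since resets do not affect it. The increases of $z$ caused by lifts cover nonoverlapping subintervals of $[0,W]$, so they sum to at most $W$.

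*First inequality.* Fix $j\ge1$, and define

$$X=\min\{x_M,x_j\},\qquad\psi(t)=(\beta-1)\big(e^{\min\{t,x_j\}/x_j}-1\big)\in[0,1],$$

$$\Phi=X+(x_j-X)\,\psi(t)-\beta\min\{t,x_j\}.$$

Initially $\Phi=0$. The drift of $X$ is $0$ or $1$. For $t<x_j$, the drift of $\Phi$ is therefore at most $1-\psi+x_j\psi'-\beta=0$. For $t\ge x_j$, we have $\psi=1$, and $\Phi$ is constant. A lift increases $\Phi$ by at most the increase of $X$. Since $\Phi\ge X-\beta\min\{t,x_j\}$, at the end of the run

$$\mathbb E[X]\le\beta\,\mathbb E[\min\{G,x_j\}]+\mathbb E[\text{total increase of }X\text{ caused by lifts}].$$

Multiply by $c_j$ and sum over $j$. By (5),

$$\mathbb E[R]-u_0\le\beta\big(\mathbb E[\overline U(G)]-u_0\big)+\mathbb E[W],$$

which implies the first inequality.

*Second inequality.* Let $Y=\max\{z-\overline U(t),0\}$ and $F=\sqrt{Y^2+\eta z^2}$. At inactive times, $z$ is constant and $F$ is nonincreasing.

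At active times, $z$ jumps by $\Delta=(\lambda-1)z$ at rate $\sigma_M/\Delta$. The jump increases $F^2$ by at most $2Y\Delta+2\Delta^2$. So the drift of $F^2$ is at most

$$2Y\big(\sigma_M-\overline U'(t)\big)+2\sigma_M\Delta.$$

If $Y>0$, then $t<x_M$ and $\overline U'(t)\ge\sigma_M$. The first term is thus nonpositive. As in Lemma B.1, the drift of $F$ is at most $\gamma\sigma_M$.

Hence $F-\gamma z$ always has nonpositive drift, and its initial value is nonpositive. The function $F$ is $(1+\sqrt\eta)$-Lipschitz in $z$, and $\sqrt\eta\le\gamma$. So a lift increases $F-\gamma z$ by at most the increase of $z$. At the end of the run, $\mathbb E[F]-\gamma\,\mathbb E[R]\le\mathbb E[W]$. Since $F\ge R-\overline U(G)$ there, the second inequality follows. ∎

### B.3 Proof of Theorem 4.1

Let $\pi^*$ be optimal for $U$. The `ANCHOR` policy is a randomized policy with $2n$ memory states, and $\overline U\le U+u_0$. It therefore satisfies $\mathbb E[\overline U(G)]\le J_{2n}^*(U)+u_0$. Lemmas B.1–B.4 give

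$$J_{2n}^*(U)+u_0\ \ge\ \frac{(1-\delta)^2(1-\delta^2)}{\beta^2}\;\mathbb E^{\pi^*}[\overline U(G)],\tag{7}$$

and, if $\gamma+\delta<1$,

$$J_{2n}^*(U)+u_0\ \ge\ \frac{(1-\gamma-\delta)(1-\delta)(1-\delta^2)}{1+\gamma}\;\mathbb E^{\pi^*}[\overline U(G)].\tag{8}$$

*Part 1.* Take $n=1$ and $\lambda=25$, so $\delta=1/5$. Let $u_0=\lambda^{-i-\xi}$, where $i$ is an integer and $\xi$ is uniform on $[0,1]$. The middle term of (6) is then distributed as $\lambda^{-\xi}U(x)$, whose mean is $U(x)(1-1/\lambda)/\ln\lambda$. Average (7) over $\xi$ and let $i\to\infty$. This gives

$$\frac{J_2^*(U)}{J^*(U)}\ge\Big(1-\frac1e\Big)^2\Big(\frac45\Big)^2\Big(\frac{24}{25}\Big)^2\frac1{\ln25}>0.073>\frac1{14}.$$

*Part 2.* Take $\gamma=\epsilon/5$, that is, $\lambda=\sqrt{1+\gamma^2}$, and take $n=\lceil104\,\epsilon^{-2}\ln(5/\epsilon)\rceil$. Since $\ln(1+\gamma^2)\ge\epsilon^2/26$, we have $\delta=(1+\gamma^2)^{-n/4}\le\gamma$. Use (6) in (8) and let $u_0\to0$. Then

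$$\frac{J_{2n}^*(U)}{J^*(U)}\ge\frac{(1-2\gamma)(1-\gamma)(1-\gamma^2)}{(1+\gamma)\sqrt{1+\gamma^2}}\ge1-4\gamma-\frac32\gamma^2\ge1-\epsilon.\qquad∎$$

### B.4 Proof of Corollary 4.2

If $G=0$ almost surely under $\pi^E$, the claim is trivial. Otherwise, let $\mathcal G$ be the finite set of positive returns attainable in the MDP. For $t\in\mathcal G$, let

$$U_t(x)=\frac{\min\{x,t\}}{\mathbb E^{\pi^E}[\min\{G,t\}]}.$$

Every convex combination $U$ of these functions lies in $\mathfrak U_c$ and has $J^*(U)\ge J^{\pi^E}(U)=1$. By Theorem 4.1, some deterministic one-bit policy earns at least $1/14$ for $U$.

There are finitely many such policies. The minimax theorem therefore gives a distribution $\mu$ with $\mathbb E_{\pi\sim\mu}[J^\pi(U_t)]\ge1/14$ for all $t\in\mathcal G$. On $\mathcal G\cup\{0\}$, every $U\in\mathfrak U_c$ agrees with a nonnegative combination of the $U_t$, so the claim follows by linearity. The same argument applies to $m$ states and the factor $1-\epsilon$. ∎

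### B.5 Proof of Proposition 4.3

Fix an integer $K$, and let $D=\sum_{i=1}^K2^{-i}$. The MDP has four stages.

1. The agent moves to a state $i\in\{1,\dots,K\}$ with probability $2^{-i}/D$.
2. It receives $i/K$ and moves to a common state.
3. It chooses an action $j\in\{1,\dots,K\}$, which succeeds with probability $2^{j-K}$.
4. It receives $1-(j-1)/K$ after a success, and $0$ otherwise.

The utility is $\max\{i-j+1,0\}/K$ after a success and $0$ after a failure. Let $b=2^{-K}/(DK)$. The policy that chooses $j=i$ earns $Kb$.

A fixed action $j$, even if it is used for every $i$, earns at most $b\sum_{d\ge0}(d+1)2^{-d}=4b$. A deterministic policy with $m$ memory states uses at most $m$ actions in the common state, so it earns at most $4mb$. The ratio is at least $K/(4m)$, which is unbounded in $K$. ∎
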